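# Meta-Learning Beyond Random Effects: Computational Barriers to Estimating a Low-Rank Hyper-covariance from Ill-Conditioned Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear meta-learning, training tasks are used to estimate the hyper-covariance of the regression coefficients, which then weights a generalized ridge regression on a new task. Under a well-conditioned random-effects model, this can be done by convex optimization. We show that outside this model the same problem can be statistically easy and computationally infeasible.

We consider Gaussian linear tasks in dimension $p$ with a hyper-covariance of rank at most $r$. The covariates may be ill-conditioned, and their covariance may depend on the coefficients. Exhaustive search needs only $r+1$ examples from each of $\tilde O(pr)$ training tasks, after which $O(r)$ examples suffice on a new task. We construct task distributions on which efficient learners with small training tasks need $\Omega(p)$ examples on a new task, whatever predictor they use.

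For statistical query learners with tolerance $p^{-D/10}$, this holds unconditionally for training tasks of up to $r^{1+c/D}$ examples, where $c>0$ is an absolute constant, $D\le c\log r$ and $p\ge r^{21}$. For all polynomial-time learners, it holds for training tasks of up to $r+r^{1-\delta}$ examples, even when $p$ is proportional to $r$, assuming weak pseudorandom functions of logarithmic depth. With training tasks of unlimited size and singular covariances, the same statistical query learners still need $\Omega(r^{1+c/D})$ examples on a new task.

## 1 Introduction

Meta-learning (Baxter, 2000) aims to make a new task cheap by first studying many related tasks, each too small to be solved alone. This requires both that the training tasks determine their shared structure and that an algorithm can find it. We show that the two requirements come apart already for linear regression with Gaussian covariates and Gaussian noise.

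The training tasks follow the model
$$
y^{(\ell)}=X^{(\ell)}\beta^{(\ell)}+\sigma\varepsilon^{(\ell)},\qquad \ell=1,\dots,L,
$$
where $X^{(\ell)}$ has $n$ independent rows with covariance $\Sigma^{(\ell)}$. The tasks are related through the *hyper-covariance* $\Omega=p\,\mathbb E\beta\beta^\top$. Given $N$ examples $(X,y)$ from a new task, generalized ridge regression with weight $Q\succeq0$ computes
$$
\hat\beta_\lambda(Q)=QX^\top\big(XQX^\top+N\lambda I\big)^{-1}y. \tag{1}
$$

Jin, Balasubramanian and Paul (2024) analyze this procedure under a random-effects model. They identify $\Omega$ as the optimal choice of $Q$ and estimate it by a convex method-of-moments program. Their covariances $\Sigma^{(\ell)}$ may vary between tasks, but have bounded spectra and carry no information about $\beta^{(\ell)}$. The latter assumption yields their moment equation $\mathbb E[yy^\top\mid X]=X\Omega X^\top/p+\sigma^2I$. It fails when the same circumstances determine both the covariate distribution of a task and its coefficients, as in the correlated random-effects models of econometrics (Mundlak, 1978).

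Can efficient meta-learning do without these assumptions? We study the case where meta-learning has most to offer, in which $\Omega$ has low rank $r$. In Section 2 we show that the assumptions are statistically unnecessary. Training tasks of size $r+1$ suffice to reduce the cost of a new task from order $p$ examples to order $r$.

Our main results, in Section 3, show that efficient learners can lose this entire benefit.

- If $p\ge r^{21}$, no statistical query learner with polynomial resources obtains it from training tasks of size $r^{1+o(1)}$ (Theorem 3.1).
- With unlimited training tasks, such learners still cannot reach $r^{1+o(1)}$ examples on the new task (Theorem 3.2).
- Under a standard cryptographic assumption, no polynomial-time learner obtains it from training tasks of size $r+r^{1-\delta}$. This covers the proportional regime $p/n\to\gamma$ for $\gamma\ge4$ (Theorem 3.3).

In each case the linear model is correct and (1) with $Q=\Omega$ works well. The learner is free to abandon ridge regression and output any prediction rule. All the hard instances are ill-conditioned.

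The constructions give each task $m>r$ strong nuisance factors that are orthogonal, or nearly so, to its coefficient vector. The $m\times r$ matrix of their loadings on the shared subspace must then be singular or nearly singular, which is what exhaustive search detects. The difficulty is to conceal this. We do so once by rearranging the other singular values so that no low-order moment changes, and once by making the shared subspace decrypt a hidden correction to the loadings.

### 1.1 Related Work

Statistical guarantees for a shared linear representation are given by Maurer, Pontil and Romera-Paredes (2016), Du et al. (2021) and Tripuraneni, Jin and Jordan (2021). Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for subspace estimation. The efficient methods in this literature rely on isotropy, comparable covariances or norm bounds. Aliakbarpour et al. (2024) show that $r+O(1)$ examples per task suffice statistically for distribution-free meta-learning of halfspaces. Proposition 2.1 is a regression analogue of their result.

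The closest hardness results concern other problems. Low-rank matrix completion is hard in the worst case when the output must itself have low rank (Hardt et al., 2014). Sparse regression has computational gaps for ill-conditioned designs (Zhang, Wainwright and Jordan, 2014). Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) obtain such gaps from negatively spiked covariances, and we borrow the idea of placing the regression vector in a direction of small variance. In contrast, a scalar ridge parameter can be tuned exactly in polynomial time (Sharma, 2026). We know of no earlier lower bound that separates efficient from unrestricted meta-learners, with arbitrary outputs, for Gaussian linear tasks sharing a subspace.

The statistical query model is due to Kearns (1998); see also Feldman et al. (2017). Hiding a moment-matched distribution in a random subspace is the method of Diakonikolas, Kane and Stewart (2017), extended to singular distributions by Diakonikolas et al. (2023). Lemma B.2 adapts it to matrices, and the new ingredient is Proposition 3.1. Cryptographic lower bounds for learning go back to Kearns and Valiant (1994). We also use the theorem of Barrington (1989) and the familiar encoding of a branching program as a triangular linear system (Ishai and Kushilevitz, 2002).

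### 1.2 Notation

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries.
- $\mathbb V_{p,r}$ is the set of $p\times r$ matrices with orthonormal columns, with its uniform distribution.
- $\operatorname{corr}(A,B)=|\operatorname{tr}(AB)|/(\|A\|_F\|B\|_F)$ for nonzero symmetric $A,B$.
- $C$ and $c'$ are positive absolute constants that may change between occurrences. Logarithms are natural.

## 2 Predictive performance with unlimited computation

### 2.1 Assumptions

Fix a noise level $\sigma\in(0,1]$.

**Assumption 2.1.1 (Data generation).** A task is a pair $(\Sigma,\beta)$ with $\Sigma\succeq0$ and $\beta^\top\Sigma\beta\le1$. Its examples are independent, with $x\sim N(0,\Sigma)$ and $y=x^\top\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $x$. The training tasks and the test task are drawn independently from one distribution $\pi$.

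**Assumption 2.1.2 (Low-rank hyper-covariance).** The matrix $\Omega=p\,\mathbb E_\pi\beta\beta^\top$ is finite and has rank at most $r$.

Let $\mathcal P_{p,r}$ be the class of such $\pi$. Nothing is assumed about the dependence between $\Sigma$ and $\beta$.

**Definition 2.1.** A *meta-learner* uses training tasks with $n$ examples each and outputs a rule $\mathcal A$. The rule maps $N$ examples $\mathcal D_N$ of the test task and a fresh covariate $x$ to a prediction. Its excess risk is
$$
\mathcal E_N(\mathcal A)=\mathbb E\big(\mathcal A(\mathcal D_N,x)-x^\top\beta\big)^2 .
$$

In all our hard instances $\beta^\top\Sigma\beta=1$, so predicting zero has excess risk $1$.

**Example 2.1 (Nuisance factors).** Let $A$ be an $m\times p$ matrix and let
$$
x=\kappa A^\top z+\xi,\qquad \Sigma=I+\kappa^2A^\top A, \tag{2}
$$
where $z$ and $\xi$ are independent standard Gaussian vectors. If $A\beta=0$, the factors $z$ affect the covariates but not the response. For large $\kappa$, they mask $\xi$ in any sample of size at most $m$.

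### 2.2 The oracle and exhaustive search

For a subspace $V$, let $\mathcal A_V$ predict by least squares over $V$. This is the limit of (1) as $\lambda\downarrow0$ when $Q$ has range $V$. For a training task of size $n=r+1$ and $\dim V\le r$, put
$$
\psi_V(X,y)=\frac{\operatorname{dist}(y,XV)^2}{n-\dim XV}.
$$
Let $\hat V$ minimize, to within $1/L$, the average of $\min\{\psi_V,8\log L\}$ over the training tasks.

**Proposition 2.1.** *Let $\pi\in\mathcal P_{p,r}$, $N\ge r+2$ and $L\ge2$. Then*
$$
\mathcal E_N(\mathcal A_{\operatorname{range}\Omega})\le\frac{\sigma^2r}{N-r-1},
\qquad
\mathbb E\,\mathcal E_N(\mathcal A_{\hat V})\le\frac{2r}{N-r-1}+C\log L\sqrt{\frac{pr\log(2r)}{L}} .
$$

Neither bound involves a condition number. Both apply to every instance constructed below.

## 3 Computational barriers

Table 1 summarizes the results.

| Learner | Training task size $n$ | Conditions | Examples needed on the new task |
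|---|---|---|---|
| Exhaustive search (Prop. 2.1) | $r+1$ | $\tilde O(pr)$ tasks | $O(r)$ |
| Statistical query (Thm. 3.1) | $\le r^{1+c/D}$ | Assumption 3.1.1 | $\Omega(p)$ |
| Statistical query (Thm. 3.2) | unlimited | Assumption 3.1.1 | $\Omega(r^{1+c/D})$ |
| Polynomial time (Thm. 3.3) | $\le r+r^{1-\delta}$ | Assumption 3.2.1, $4r\le p\le r^{O(1)}$ | $\Omega(p)$ |

*Table 1: Test sample size needed for excess risk $1/2$, in the worst case over $\mathcal P_{p,r}$.*

### 3.1 Statistical query learners

**Definition 3.1.** A *statistical query* (SQ) learner with tolerance $\tau$ adaptively chooses functions $f(X,y)\in[-1,1]$ of the data of one training task. For each, an oracle returns a number within $\tau$ of $\mathbb E_\pi f$. The learner may be randomized, and its computation is unrestricted.

A query may process a task in any way, for example by whitening it or by computing a clipped meta-gradient. Tolerance $\tau$ models averaging over about $\tau^{-2}$ tasks.

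Below, $c\in(0,1/20]$ is a sufficiently small absolute constant and $r_0$ is a sufficiently large one.

**Assumption 3.1.1 (Dimensions and resources).** We have $r\ge r_0$ and $p\ge r^{21}$. The integer $D$ satisfies $1\le D\le c\log r$, and $m=\lfloor r^{1+c/D}\rfloor$. The SQ learner makes at most $e^{c\sqrt p}$ queries, with tolerance $p^{-D/10}$.

**Theorem 3.1 (Small training tasks).** *Under Assumption 3.1.1, there are distributions $\pi_U\in\mathcal P_{p,r}$, indexed by $U\in\mathbb V_{p,r}$, with the following properties.*

*(i) The covariates have the form (2) with $\kappa=p^D$. The vector $\beta$ is uniform on the unit sphere of $\operatorname{range}U$, so $\Omega=(p/r)UU^\top$.*

*(ii) For every SQ meta-learner with $n\le m$ and every $N$, there are $U$ and an oracle for $\pi_U$ such that*
$$
\mathbb E\,\mathcal E_N(\mathcal A)\ge1-\frac{N}{p-m}-\frac2p .
$$

*(iii) For every SQ estimator $\hat\Omega$ with $n\le m$, there are $U$ and an oracle such that $\mathbb E\operatorname{corr}(\hat\Omega,\Omega)\le2\sqrt{r/p}$.*

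**Remark 3.1.** Take $r\ll N\ll p$. The oracle ridge estimator has excess risk $o(1)$, while the learner has excess risk $1-o(1)$. Since $D$ can be any constant, this rules out polynomial resources whenever $n=r^{1+o(1)}$. For $n=O(r)$, even tolerance $p^{-c'\log r}$ is insufficient, where $c'$ depends on the implied constant.

Enlarging the training tasks does not remove the barrier entirely.

**Theorem 3.2 (Training tasks of any size).** *Under Assumption 3.1.1, there are distributions $\pi'_U\in\mathcal P_{p,r}$ with $\Omega\propto UU^\top$ and $\operatorname{rank}\Sigma=m+1$ for which the following holds. For every $n$ and $N$ and every SQ meta-learner, there are $U$ and an oracle for $\pi'_U$ such that*
$$
\mathbb E\,\mathcal E_N(\mathcal A)\ge1-\frac Nm-p^{-1/20}.
$$

Both theorems rest on the fact that a tall matrix can be singular without revealing it in its low-order moments.

**Proposition 3.1.** *For $r,m,D$ as in Assumption 3.1.1, there is a distribution $\nu$ on*
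$$
\mathcal S=\{G\in\mathbb R^{m\times r}:\ \operatorname{rank}G<r,\ \|G\|_F^2\le4mr\}
$$
*that is invariant under left and right multiplication by orthogonal matrices and has the same moments of degree at most $2D$ as a standard Gaussian matrix.*

**Remark 3.2.** The range $m\le r^{1+c/D}$ is optimal for this proposition, up to the value of $c$. For even $D$, a singular $G$ has $\operatorname{tr}(I-G^\top G/m)^D\ge1$. The Gaussian mean of this polynomial is at most $r(Cr/m)^{D/2}$. Matching moments is therefore impossible once $m>Cr^{1+2/D}$.

### 3.2 Polynomial-time learners

Some efficient algorithms, such as Gaussian elimination across tasks, are not SQ algorithms. We now exclude all of them, for a smaller range of $n$.

**Assumption 3.2.1 (Weak pseudorandom functions of logarithmic depth).** There is a keyed family $F_K:\{0,1\}^k\to\{\pm1\}$ in which each function has a circuit of fan-in two and depth $O(\log k)$. For a random key $K$, polynomial-size circuits have negligible advantage in distinguishing pairs $(a,F_K(a))$, with independent uniform $a$, from uniformly random pairs.

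Here *negligible* means $k^{-\omega(1)}$. The assumption follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers (Naor and Reingold, 2004).

A meta-learner is *polynomial-time* if both it and its rule run in time polynomial in $p$. They may use polynomially many tasks and read polynomially many bits of each input.

**Theorem 3.3.** *Suppose Assumption 3.2.1 holds. Fix $\delta\in(0,1)$ and a polynomially bounded dimension $p=p(r)\ge4r$. Along a sequence $r\to\infty$, there are families $\Pi_r\subset\mathcal P_{p,r}$, with covariances of the form (2) satisfying $I\preceq\Sigma\preceq p^{\log p}I$, for which the following holds. For every polynomial-time meta-learner with $n\le r+r^{1-\delta}$, and every $N\le p$,*
$$
\sup_{\pi\in\Pi_r}\mathbb E\,\mathcal E_N(\mathcal A)\ge1-\frac N{p-3r}-o(1).
$$
*For the same $n$, every polynomial-time estimator satisfies $\inf_{\pi\in\Pi_r}\mathbb E\operatorname{corr}(\hat\Omega,\Omega)\to0$.*

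**Remark 3.3 (Scope).** The constructions use both ill-conditioning and dependence between $\Sigma$ and $\beta$. We do not claim that either alone causes hardness. In Theorem 3.1 we have $\mathbb E[y_1y_2x_1x_2^\top]=\Omega/p$, so a moment estimator succeeds with $\operatorname{poly}(p,\kappa)$ tasks. The theorem shows that SQ learners cannot avoid a polynomial dependence on $\kappa$, although exhaustive search has none. It remains open whether training tasks of size $\operatorname{poly}(r)$ allow efficient meta-learning over all of $\mathcal P_{p,r}$ with $N=\operatorname{poly}(r)$.

## A Proofs for Section 2

**Proof of Proposition 2.1.** Fix a task and a subspace $V$ with $\dim V\le r$. Put
$$
\alpha_V=\min_{v\in V}(\beta-v)^\top\Sigma(\beta-v)\in[0,1],\qquad d=\dim\Sigma^{1/2}V\le r .
$$
Least squares over $V$ is a regression on $d$ standard Gaussian features, with independent Gaussian errors of variance $\sigma^2+\alpha_V$. By the formula for the mean of an inverse Wishart matrix, its excess risk on this task is
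$$
\alpha_V+(\sigma^2+\alpha_V)\frac d{N-d-1}. \tag{3}
$$
For $V=\operatorname{range}\Omega$ we have $\alpha_V=0$ almost surely, which gives the first bound.

Given the task, $\psi_V$ is distributed as $(\sigma^2+\alpha_V)\chi^2_{n-d}/(n-d)$. Hence $\mathbb E\psi_V=\sigma^2+\mathbb E\alpha_V$ and $\mathbb Ee^{\psi_V/8}\le\sqrt2$. Truncation at $8\log L$ therefore changes the mean by at most $12/L$.

Write $V=\operatorname{range}B$ with $B\in\mathbb R^{p\times r}$, and let $M=XBB^\top X^\top$. Let $s_j(M)$ be the $j$-th elementary symmetric function of the eigenvalues of $M$. Then $d'=\dim XV$ is the largest $j$ with $s_j(M)>0$, and
$$
\operatorname{dist}(y,XV)^2=s_{d'+1}(M+yy^\top)/s_{d'}(M).
$$
Thus $\{\psi_V>t\}$ is a Boolean combination of $O(r)$ polynomial inequalities of degree $O(r)$ in the $pr$ entries of $B$.

By (C5), the truncated empirical averages are uniformly within $C\log L\sqrt{pr\log(2r)/L}$ of their means, in expectation. Comparing $\hat V$ with $\operatorname{range}\Omega$ bounds $\mathbb E\alpha_{\hat V}$ by the same order. The second bound now follows from (3). ∎

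## B Proofs for Section 3

Assumption 3.1.1 implies $m\ge2r$, $p\ge m^{20}$, $D\le\log p$ and $(m/r)^D\le r^c$.

### B.1 Technical lemmas

Let $[t]$ denote $t$ clipped to $[-\log p,\log p]$, and put
$$
\operatorname{loss}(g,t)=([g]-[t])^2\le\min\{(g-t)^2,\ 4\log^2p\}.
$$

**Lemma B.1.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let $\xi,\xi_1,\dots,\xi_N$ be standard Gaussian, all independent. Let $g$ depend only on $\xi$, the pairs $(\xi_i,\xi_i^\top\theta)$ and independent randomness. For large $p$,*
$$
\mathbb E\operatorname{loss}(g,\xi^\top\theta)\ge1-N/d-1/p .
$$

*Proof.* Assume $N<d$. By reflection symmetry, the conditional mean of $\theta$ is its projection on the span of the $\xi_i$. Hence $\mathbb E([g]-\xi^\top\theta)^2\ge1-N/d$. Clipping changes the standard Gaussian variable $\xi^\top\theta$ by at most $1/(2p)$ in $L^2$. The triangle inequality finishes the proof. ∎

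If $Z$ is an $m\times m$ standard Gaussian matrix, the norm of each column of $Z^{-1}$ is distributed as $1/|N(0,1)|$. A union bound gives
$$
\mathbb P(\|Z^{-1}\|>t)\le m^{3/2}/t. \tag{4}
$$

**Lemma B.2.** *Suppose Assumption 3.1.1 holds, and let $S=p^{1/8}$ and $m'\le m+1$. Let $\omega$ be a random vector, and let $H,H_0$ be random $m'\times r$ matrices such that:*

- *$H_0$ is independent of $\omega$ and has the standard Gaussian moments up to degree $2D$;*
- *$\|H\|_F^2\le S$, $\|H_0\|_F^2\le S$ and $\|H-H_0\|_F\le p^{-D/4}$.*

*Let $\Gamma$ be an independent $m'\times p$ standard Gaussian matrix. Let $P_0$ be the law of $(\omega,\Gamma)$, and let $P_U$ be the law of*
$$
\big(\omega,\ HU^\top+\Gamma(I-UU^\top)\big).
$$
*There is an absolute constant $c_1>0$ such that, for every $f$ with $|f|\le1$,*
$$
|\mathbb E_{P_U}f-\mathbb E_{P_0}f|\le Cp^{-D/8}
$$
*outside a set of $U\in\mathbb V_{p,r}$ of measure at most $2e^{-c_1\sqrt p}$.*

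*Proof.* **Step 1: Mehler's kernel.** For an $r\times r$ matrix $R$ with $\|R\|<1$, consider two standard Gaussian $m'\times r$ matrices whose pairs of corresponding rows are independent and jointly Gaussian with cross-covariance $R$. Let $M_R$ be their joint density relative to the product law. In the singular vector coordinates of $R$, with singular values $\rho_j$,
$$
M_R(H,H')=\prod_{i,j}(1-\rho_j^2)^{-1/2}
\exp\frac{2\rho_jH_{ij}H'_{ij}-\rho_j^2\big(H_{ij}^2+(H'_{ij})^2\big)}{2(1-\rho_j^2)} .
$$
Each exponent is at most $(H_{ij}^2+(H'_{ij})^2)/4$. On the set where $\|H\|_F^2,\|H'\|_F^2\le S$, this gives
$$
M_R\le e^{S/2}\det(I-R^\top R)^{-m'/2}. \tag{5}
$$

Let $(H',H_0')$ be a conditionally independent copy of $(H,H_0)$ given $\omega$. Then $H_0$ and $H_0'$ are independent. We claim that
$$
|\mathbb EM_R(H,H')-1|\le Cp^{-D/4}\qquad\text{if }\|R\|\le p^{-1/4}. \tag{6}
$$

Since $m'r\le S$, the function $z\mapsto\mathbb EM_{zR}(H_0,H_0')-1$ is analytic and bounded by $C$ on the complex disc $|z|\le p^{1/8}$. By the Hermite expansion of $M_{zR}$, the coefficient of $z^j$ for $j\ge1$ is a polynomial of degree $j$ in $H_0$ with Gaussian mean zero. The function therefore has a zero of order at least $2D+1$ at the origin. The Schwarz lemma bounds it by $Cp^{-D/4}$ at $z=1$.

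The explicit formula also shows that $M_R$ is $C$-Lipschitz on the set above. Replacing $(H_0,H_0')$ by $(H,H')$ proves (6).

**Step 2: two random subspaces.** Let $R=U^\top U'$ for independent uniform $U,U'$. For unit vectors $a,b$, we have $\mathbb P(|a^\top Rb|>t)\le2e^{-pt^2/2}$. Taking two $1/4$-nets gives
$$
\mathbb P(\|R\|>p^{-1/4})\le2\cdot81^re^{-\sqrt p/8}\le e^{-\sqrt p/10}.
$$
For $a>m'$, the beta distribution satisfies $\mathbb E\,\mathrm{Beta}(a,b)^{-m'}\le e^{m'b/(a-m')}$. By (C4),
$$
\mathbb E\det(I-R^\top R)^{-m'}\le e^{2m'r^2/p}\le e .
$$
The Cauchy–Schwarz inequality now gives
$$
\mathbb E\big[e^{S/2}\det(I-R^\top R)^{-m'/2};\ \|R\|>p^{-1/4}\big]\le e^{-\sqrt p/25}. \tag{7}
$$

**Step 3: mixtures.** Put $c_1=1/100$. Let $\mathcal B\subset\mathbb V_{p,r}$ have measure at least $e^{-c_1\sqrt p}$, and let $\bar P$ be the average of $P_U$ over $\mathcal B$.

For $0<t<1$, define $\bar P_t$ in the same way after replacing $H$ by $tH+\sqrt{1-t^2}\,G'$, with $G'$ independent and standard Gaussian. Its density relative to $P_0$ at $(\omega,Y)$ is $\mathbb E_{U\in\mathcal B}\,\mathbb E[M_{tI}(H,YU)\mid\omega]$. Composing the Gaussian kernels gives
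$$
\chi^2(\bar P_t\,\|\,P_0)=\mathbb E_{U,U'\in\mathcal B}\,\mathbb EM_{t^2U^\top U'}(H,H')-1 .
$$
By (5)–(7), uniformly in $t$, this is at most
$$
Cp^{-D/4}+e^{2c_1\sqrt p}e^{-\sqrt p/25}\le Cp^{-D/4}.
$$
As $t\to1$, $\bar P_t$ converges weakly to $\bar P$. Total variation distance is lower semicontinuous, so $\mathrm{TV}(\bar P,P_0)\le Cp^{-D/8}$.

Hence neither the set of $U$ where $\mathbb E_{P_U}f-\mathbb E_{P_0}f$ exceeds a sufficiently large multiple of $p^{-D/8}$, nor the corresponding set for $-f$, can have measure $e^{-c_1\sqrt p}$. ∎

### B.2 Proof of Proposition 3.1

Let $G$ be an $m\times r$ standard Gaussian matrix, and let $t_1,\dots,t_r$ be the eigenvalues of
$$
J=(G^\top G-mI)/\sqrt{mr}.
$$
A zero singular value corresponds to $t_*=-\sqrt{m/r}$. For a polynomial $h$, let $|h|$ be the sum of the absolute values of its coefficients. Each factor $C^D$ below is at most $r^{c\log C}$, an arbitrarily small power of $r$ when $c$ is small.

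**Step 1: a typical spectrum is spread out.** By (C1), with probability at least $1-2e^{-c'r}$ all singular values of $G$ lie within $1.1\sqrt r$ of $\sqrt m$. Since $m\ge2r$, this implies
$$
|t_i|\le4,\qquad t_i\ge t_*+1/20. \tag{8}
$$

Fix a coordinate vector $e$. By (C2), $J$ is tridiagonal in an orthonormal basis starting with $e$, with off-diagonal entries $b_j\sim\chi_{m-j+1}\chi_{r-j}/\sqrt{mr}$. Call $e$ *good* if $b_1,\dots,b_D\ge1/2$. This fails with probability at most $e^{-c'r}$. By Markov's inequality, at least $r/2$ coordinate vectors are good, with probability at least $1-2e^{-c'r}$. Let $\mathcal G$ be the event that this and (8) hold.

On $\mathcal G$, take a good $e$ and let $a_j$ be the diagonal entries of its tridiagonal form. Define $\phi_{-1}=0$, $\phi_0=1$ and
$$
b_j\phi_j(t)=(t-a_j)\phi_{j-1}(t)-b_{j-1}\phi_{j-2}(t).
$$
The vectors $\phi_j(J)e$ are orthonormal. Since $|a_j|,b_j\le4$, induction gives $|\phi_j|\le18^j$ for $j\le D$.

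Expanding a polynomial $h$ of degree less than $D$ in the $\phi_j$ gives $|h|\le18^D\|h(J)e\|$. Sum the squares over good $e$ and use $h(t_1)^2\le16^D|h|^2$ to obtain
$$
\sum_{i\ge2}h(t_i)^2\ge\Big(\frac r2\,18^{-2D}-16^D\Big)|h|^2\ge rC^{-D}|h|^2. \tag{9}
$$

**Step 2: move one eigenvalue to zero and compensate.** On $\mathcal G$, we seek $h$ of degree less than $D$ such that the points
$$
t_1'=t_*,\qquad t_i'=t_i+h(t_i)\quad(i\ge2)
$$
have the same first $D$ power sums as the $t_i$. For $j=1,\dots,D$, these equations are
$$
\sum_{i\ge2}t_i^{j-1}h(t_i)=\frac{t_1^j-t_*^j}{j}
-\frac1j\sum_{i\ge2}\Big[(t_i+h(t_i))^j-t_i^j-jt_i^{j-1}h(t_i)\Big]. \tag{10}
$$
Write the left side as $\mathcal Hh$ and the right side as $\Psi(h)$.

By (9), $rC^{-D}|h|^2\le\langle h,\mathcal Hh\rangle\le|h|\,\|\mathcal Hh\|_\infty$. Thus $\mathcal H$ is invertible, and $|\mathcal H^{-1}w|\le C^D\|w\|_\infty/r$.

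If $|h|\le r^{-1/2}$, then $|h(t_i)|\le4^Dr^{-1/2}\le1/20$. Taylor's theorem then bounds the last sum in (10) by $C^D$. For small $c$,
$$
|\mathcal H^{-1}\Psi(h)|\le\frac{C^D(m/r)^{D/2}}{r}\le r^{-1/2}.
$$
Brouwer's fixed point theorem gives a solution of (10) with $|h|\le r^{-1/2}$.

By (8), the numbers $m+\sqrt{mr}\,t_i'$ are nonnegative, and the first is zero. Their sum is $\|G\|_F^2\le4mr$. They are therefore the squared singular values of some $G'\in\mathcal S$, and
$$
\operatorname{tr}(G'^\top G')^j=\operatorname{tr}(G^\top G)^j,\qquad j=1,\dots,D. \tag{11}
$$

**Step 3: duality.** Suppose no distribution on the compact set $\mathcal S$ has the required moments. By separation, there is a polynomial $f$ of degree at most $2D$ with $f>0$ on $\mathcal S$ and $\mathbb Ef(G)=0$.

Averaging over left and right orthogonal multiplication preserves both properties. The averaged $f$ is a symmetric polynomial of degree at most $D$ in the squared singular values, and so is a function of their first $D$ power sums. By (11), $f(G)>0$ on $\mathcal G$. Hence $\mathbb P(f(G)<0)\le4e^{-c'r}$.

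On the other hand, (C3) and Hölder's inequality give $\|f\|_2\le9^D\|f\|_1$. Since $f$ has mean zero,
$$
\tfrac12\|f\|_1=\mathbb E[-f;\,f<0]\le\|f\|_2\,\mathbb P(f<0)^{1/2}.
$$
So $\mathbb P(f<0)\ge81^{-D}/4\ge1/(4r)$, a contradiction for large $r$.

A moment-matching distribution on $\mathcal S$ therefore exists. Averaging it over orthogonal multiplications gives $\nu$. ∎

### B.3 Proof of Theorem 3.1

**The construction.** Draw $G\sim\nu$, a uniform unit vector $v\in\ker G$, and an independent $m\times p$ standard Gaussian matrix $\Gamma$. With $\kappa=p^D$, set
$$
A=GU^\top+\Gamma(I-UU^\top),\qquad\Sigma=I+\kappa^2A^\top A,\qquad\beta=Uv .
$$
Then $A\beta=0$ and $\beta^\top\Sigma\beta=1$. By invariance of $\nu$, the vector $v$ is uniform on the unit sphere. This proves (i).

**Queries reveal almost nothing about $U$.** We may assume $n=m$. A training task is
$$
X=\kappa ZA+\Xi,\qquad y=\Xi Uv+\sigma\varepsilon,
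$$
where $Z\in\mathbb R^{m\times m}$ and $\Xi\in\mathbb R^{m\times p}$ are standard Gaussian. Define
$$
\Phi=(\kappa Z)^{-1},\qquad W=(I+\Phi\Phi^\top)^{-1/2},\qquad Y=W\Phi X=W(A+\Phi\Xi),
$$
and let $\omega=(Z,y)$. Every query is a function of $(\omega,Y)$.

Given $Z$, the matrix $Y(I-UU^\top)$ is standard Gaussian on the orthogonal complement of $\operatorname{range}U$. It is independent of $(Z,G,v,\Xi U,\varepsilon)$. The remaining part of $Y$ is
$$
H=YU=W(G+\Phi\,\Xi U).
$$

Condition on the event that $\|Z^{-1}\|\le\sqrt\kappa$ and $\|\Xi U\|_F^2\le p^{1/8}$. By (4) and a chi-squared tail bound, this changes the mean of any query by at most $Cp^{-D/4}$. After conditioning:

- The law of $(\omega,H,G)$ does not depend on $U$.
- $G$ is independent of $\omega$, because the law of $\Xi Uv$ is the same for every unit vector $v$.
- $\|H-G\|_F\le2p^{1/16}\kappa^{-1/2}\le p^{-D/4}$.
- $\|G\|_F^2$ and $\|H\|_F^2$ are at most $5mr\le p^{1/8}$.

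Lemma B.2 applies with $H_0=G$. For each query $f$, the number $\mathbb E_{P_0}f$ does not depend on $U$, and it is a valid answer for all $U$ outside a set of measure $2e^{-c_1\sqrt p}$.

Fix the learner's randomness and run it with these answers. This fixes its sequence of queries and an output $\mathcal A_0$ that does not depend on $U$. Let the oracle give the same answers whenever they are valid, and exact answers otherwise. Taking $c\le c_1/2$, a union bound shows that the learner outputs $\mathcal A_0$ for all $U$ outside a set of measure $2e^{-c_1\sqrt p/2}$.

**A fixed rule cannot predict.** Let $U$ be uniform. The joint law of $(A,\beta)$ is then invariant under orthogonal transformations of $\mathbb R^p$. So, given $A$, the vector $\beta$ is uniform on the unit sphere of $\ker A$, which has dimension $p-m$ almost surely.

Reveal to the rule the matrix $A$, all the vectors $z$ and $\xi$ in (2), and the noiseless responses of the $N$ examples. Since $x^\top\beta=\xi^\top\beta$, Lemma B.1 gives
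$$
\mathbb E_U\,\mathbb E\operatorname{loss}(\mathcal A_0,x^\top\beta)\ge1-\frac N{p-m}-\frac1p .
$$
The loss is at most $4\log^2p$, so discarding the exceptional $U$ costs at most $1/p$. Averaging over the learner's randomness and then choosing $U$ proves (ii).

For a fixed symmetric $\hat\Omega$, with matrix absolute value $|\hat\Omega|$,
$$
\mathbb E_U|\operatorname{tr}(\hat\Omega UU^\top)|\le\frac rp\operatorname{tr}|\hat\Omega|\le\frac r{\sqrt p}\|\hat\Omega\|_F. \tag{12}
$$
Since $\|UU^\top\|_F=\sqrt r$, the same oracle proves (iii). ∎

### B.4 Proof of Theorem 3.2

Let $\mu$ be the Gauss–Hermite quadrature distribution with $2D$ nodes. It has the moments of $N(0,1)$ up to degree $4D-1$. Its nodes are nonzero and have absolute value at most $\sqrt{8D}$.

Draw $G$ and $v$ as in Section B.3. In an orthonormal basis of $\mathbb R^r$ starting with $v$, let $g$ have independent coordinates with law $\mu$. Let $\Gamma$ be an independent $(m+1)\times p$ standard Gaussian matrix, and set
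$$
H=\begin{pmatrix}g^\top\\G\end{pmatrix},\qquad
A=HU^\top+\Gamma(I-UU^\top),\qquad
\Sigma=A^\top A,\qquad\beta=\frac{Uv}{g^\top v}.
$$
Then $A\beta=e_1$, so $\beta^\top\Sigma\beta=1$. The scalar $g^\top v$ is independent of $v$ and bounded away from zero, so $\Omega$ is a finite multiple of $UU^\top$.

Integrating first over $g$ and then over $G$ shows that $H$ has Gaussian moments up to degree $2D$. Also $\|H\|_F^2\le4mr+8Dr\le p^{1/8}$.

The examples have the form $x=A^\top z$ and $y=z_1+\sigma\varepsilon$, so their law is determined by $A$. For any $n$, the mean of a query is therefore the mean of a bounded function of $A$. Apply Lemma B.2 with $H_0=H$ and no $\omega$. As in Section B.3, the learner outputs a fixed rule $\mathcal A_0$ for all but a fraction $2e^{-c_1\sqrt p/2}$ of $U$.

The conditional expected loss of $\mathcal A_0$ given $A$ is another function of $A$, bounded by $4\log^2p$. By Lemma B.2 again, for all but a fraction $2e^{-c_1\sqrt p}$ of $U$, its mean is within $Cp^{-D/8}\log^2p$ of its mean for standard Gaussian $A$.

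For standard Gaussian $A$, replace $A$ by $OA$ and every $z$ by $Oz$, where $O$ is a uniform orthogonal matrix. The covariates are unchanged, and the target is $(Oz)^\top\theta$ with $\theta=Oe_1$. The vector $\theta$ is uniform and independent of the rotated variables. Lemma B.1 with $d=m+1$ now gives the stated bound. ∎

### B.5 Proof of Theorem 3.3

**Step 1: the shared subspace.** By (C6), there are a polynomially bounded length $T\ge k$ and $5\times5$ permutation matrices $P_{t,0},P_{t,1}$ such that
$$
F_K(a)=o^\top P_{T,a(T)}\cdots P_{1,a(1)}e_1,\qquad o=(1,-1,-1,-1,-1)^\top. \tag{13}
$$
After padding with identity matrices, we may assume that $a(t)$ reads the bits of $a$ in a fixed cyclic order. Only the permutation matrices depend on $K$.

Put
$$
b=\lceil\log^2k\rceil,\qquad\kappa=2^b,\qquad u=(20Tk)^{\lceil2/\delta\rceil},
$$
$$
r=1+10Tbu,\qquad m=r-1+u,\qquad q=p-3r+2 .
$$
All dimensions are polynomial in $k$, and $1/\kappa$ is negligible. Since $r\le u^{1+\delta/2}$, we have $m\ge r+r^{1-\delta}$ for large $k$. We may assume $n=m$.

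Write a vector $w\in\mathbb R^{3r-2}$ as one scalar $w_*$ and blocks $w_{j,t},w^0_{j,t},w^1_{j,t}\in\mathbb R^5$. Here $t\le T$, and $j=(i,l)$ ranges over $i\le u$ and $l\le2b$. For a key $K$ and a unit vector $s\in\mathbb R^q$, define
$$
V_{K,s}=\Big\{(w_*s,\ w/\kappa):\ w^0_{j,t}=P_{t,0}w_{j,t},\ \ w^1_{j,t}=P_{t,1}w_{j,t}\ \text{ for all }j,t\Big\}.
$$
This is an $r$-dimensional subspace of $\mathbb R^p$.

**Step 2: the tasks.** Divide $m$ row indices into $u$ *data rows*, indexed by $i$, and $r-1$ *gate rows*, grouped in blocks of five indexed by $(j,t)$.

Draw an $m\times q$ standard Gaussian matrix $\Gamma$ and put $g=\Gamma s$. Condition on $\|g\|_\infty\le k$ and $\|\Gamma\|\le\kappa$, which fail with negligible probability. For each data row, greedily choose signs $\mu_{(i,l)}$ with
$$
\Big|g_i-k\sum_{l=1}^{2b}2^{-l}\mu_{(i,l)}\Big|\le k\kappa^{-2}.
$$
Encrypt these signs as $\mathsf c_j=\mu_jF_K(a_j)$, with independent uniform $a_j\in\{0,1\}^k$.

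Define the $m\times(3r-2)$ matrix $A_0$ by
$$
\begin{aligned}
(A_0w)_{j,1}&=\kappa^2\big(w_{j,1}-w_*e_1\big),\\
(A_0w)_{j,t}&=\kappa^2\big(w_{j,t}-w_{j,t-1}^{a_j(t-1)}\big),\qquad 2\le t\le T,\\
(A_0w)_i&=-k\sum_{j=(i,l)}2^{-l}\,\mathsf c_j\;o^\top w_{j,T}^{a_j(T)} .
\end{aligned}
$$
This matrix is computed from the pairs $(a_j,\mathsf c_j)$ alone. Set
$$
A=[\,\Gamma,\ \kappa A_0\,],\qquad\Sigma=I+\kappa^2A^\top A .
$$
Since $p\ge k^4$, we have $\|\Sigma\|\le\kappa^9\le p^{\log p}$ for large $k$.

Take $\tilde\beta=(s,w/\kappa)\in V_{K,s}$ with $w_*=1$, so that $A\tilde\beta=g+A_0w$. The gate rows form a triangular system in the free blocks $w_{j,t}$. Choose these blocks so that all gate coordinates of $A\tilde\beta$ vanish.

The blocks then follow the computation (13), with an error of norm at most $\sqrt5\,k\kappa^{-2}$ at each step. Permutation matrices do not enlarge errors, so
$$
\big|o^\top w_{j,T}^{a_j(T)}-F_K(a_j)\big|\le5Tk\kappa^{-2}.
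$$
Because $\mathsf c_jF_K(a_j)=\mu_j$, every data coordinate of $A\tilde\beta$ has absolute value at most $(k+5Tk^2)\kappa^{-2}$. Hence $\kappa\|A\tilde\beta\|$ and $\|w\|/\kappa$ are negligible.

Normalize $\tilde\beta$ to a vector $\beta$ with $\beta^\top\Sigma\beta=1$. This defines $\pi_{K,s}\in\mathcal P_{p,r}$, and $\Pi_r$ consists of these distributions. In the representation (2), let $\xi'$ be the first $q$ coordinates of $\xi$. We have shown that
$$
\mathbb E\big[(x^\top\beta-s^\top\xi')^2\mid\Sigma,\beta\big]
\quad\text{and}\quad
\|\beta-(s,0)\|
\quad\text{are negligible.} \tag{14}
$$

**Step 3: the training data can be simulated without $s$.** Draw a random key $K$ and an independent uniform $s$. Run the learner, apply its rule to a test task, and record the clipped loss. We make three changes to this experiment. Each changes the expected loss negligibly, since there are polynomially many tasks.

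*First,* replace $x^\top\beta$ by $s^\top\xi'$ in all responses and in the target. By (14), and because $\sigma>0$ is fixed, the responses change negligibly in total variation and the target changes negligibly in $L^2$. Then drop the conditioning on $\Gamma$.

*Second,* replace every value $F_K(a_j)$ by an independent uniform sign. After the first change, the experiment uses $K$ only through the pairs $(a_j,F_K(a_j))$. A polynomial-size circuit given such pairs can sample everything else, including $s$, and accept with probability $\operatorname{loss}/(4\log^2p)$. Real variables need only be sampled to polynomially many bits, because the learner reads polynomially many bits and each observed coordinate has a bounded density. Assumption 3.2.1 therefore justifies this change. The matrix $A_0$ is now independent of $(\Gamma,s)$.

*Third,* consider a training task, which now has the form
$$
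X=\big[\,\kappa Z\Gamma+\Xi',\ \ \kappa^2ZA_0+\Xi''\,\big],\qquad y=\Xi's+\sigma\varepsilon ,
$$
with $Z,\Xi',\Xi''$ standard Gaussian. Delete $\Xi'$ from the first block of $X$. Given all other variables, this amounts to shifting the Gaussian matrix $\Gamma$ by $(\kappa Z)^{-1}\Xi'$. The total variation cost is at most $\min\{1,\|Z^{-1}\|\,\|\Xi'\|_F/\kappa\}$. By (4) with $t=\sqrt\kappa$, its mean is negligible.

After the third change, $y\sim N(0,(1+\sigma^2)I)$ is independent of $(X,s)$, and $X$ is independent of $s$. The learner's output is thus independent of $s$.

**Step 4: conclusion.** In the modified test task, reveal $A$, all the vectors $z$ and $\xi$, and the noiseless responses of the $N$ examples. Lemma B.1 with $\theta=s$ and $d=q$ bounds the expected loss below by $1-N/q-1/p$. The same bound holds in the original experiment up to a negligible term, and hence holds for some $(K,s)$. Since $q\ge p-3r$, the first claim follows.

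For the second claim, let $\bar s=(s,0)$. By (14), $\|\Omega/p-\bar s\bar s^\top\|_F$ is negligible. Repeat Step 3 with the bounded, efficiently computable score $\operatorname{corr}(\hat\Omega,\bar s\bar s^\top)$ in place of the loss. In the final experiment $\hat\Omega$ is independent of $s$. Applying (12) in $\mathbb R^q$ with rank one bounds the mean score by $q^{-1/2}$, which tends to zero. ∎

## C Auxiliary Results

**(C1)** (Davidson and Szarek, 2001.) If $G$ is $m\times r$ standard Gaussian with $m\ge r$, all its singular values lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(C2)** (Silverstein, 1985; Dumitriu and Edelman, 2002.) For the same $G$, the matrix $G^\top G$ is conjugate, by an orthogonal matrix fixing $e_1$, to $B^\top B$. Here $B$ is upper bidiagonal with independent entries $B_{jj}\sim\chi_{m-j+1}$ and $B_{j,j+1}\sim\chi_{r-j}$.

**(C3)** (Nelson, 1973.) A polynomial $f$ of degree at most $d$ in standard Gaussian variables satisfies $\|f\|_4\le3^{d/2}\|f\|_2$.

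**(C4)** (Wilks' distribution; Muirhead, 1982.) Let $U,U'$ be independent and uniform on $\mathbb V_{p,r}$, with $p\ge2r$, and let $R=U^\top U'$. Then $\det(I-R^\top R)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{p-r-i+1}2,\frac r2\big)$ variables, $i=1,\dots,r$.

**(C5)** (Goldberg and Jerrum, 1995; van der Vaart and Wellner, 1996.) Consider a class of sets with $d$ real parameters, in which membership is a Boolean combination of $s$ polynomial inequalities of degree at most $j$ in the parameters. Its VC dimension is at most $2d\log_2(8ejs)$. If functions with values in $[0,B]$ have subgraphs of VC dimension $v$, the expected uniform deviation of their averages over $L$ independent samples from their means is at most $CB\sqrt{v/L}$.

**(C6)** (Barrington, 1989.) A Boolean circuit of fan-in two and depth $d$ is computed by a product of at most $4^d$ permutations of five points, each selected by one input bit. The product is the identity for one output value and a fixed five-cycle for the other.

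## References

- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N. and Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.
- Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38.
- Baxter, J. (2000). A model of inductive bias learning. *J. Artificial Intelligence Res.* 12.
- Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.
- Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Diakonikolas, I., Kane, D., Ren, L. and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.
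- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Du, S., Hu, W., Kakade, S., Lee, J. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. *COLT*.
- Ishai, Y. and Kushilevitz, E. (2002). Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*.
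- Jin, Y., Balasubramanian, K. and Paul, D. (2024). Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.
- Maurer, A., Pontil, M. and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *J. Mach. Learn. Res.* 17.
- Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46.
- Naor, M. and Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51.
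- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- Silverstein, J. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.
- Tripuraneni, N., Jin, C. and Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
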